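# Local Koopman Linearizability with Uncontrollable Imaginary Modes: Exact Conditions under No-Transit and Diophantine Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact Koopman model embeds a nonlinear control system in a finite-dimensional linear system driven by the same input. Deka found Lie bracket conditions that are necessary for such an embedding near an equilibrium. They were shown to be sufficient on a control-invariant submanifold, which is open only when the Jacobian linearization is controllable. We give necessary and sufficient conditions on a full neighborhood, for smooth systems that may be uncontrollable, resonant and non-hyperbolic. We make two assumptions on the uncontrollable modes on the imaginary axis: necessity uses a no-transit property, and sufficiency uses a Diophantine property. Both hold for every equilibrium that is stabilizable in the sense of Lyapunov and whose Jacobian has algebraic entries. Examples show that neither can be dropped. Under these assumptions, a $C^1$ embedding exists exactly when $C^k$ embeddings exist for all finite $k$. Our conditions reduce to a Floquet test for commensurate frequencies, and to a test on Taylor coefficients for analytic systems.

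## I. Introduction

Koopman models allow linear design methods, such as linear predictive control [2], to be applied to nonlinear plants. Before fitting such a model, one would like to know whether an exact one exists.

For control-affine systems, Deka [1] proved that an exact model near an equilibrium forces the fields $\operatorname{ad}_f^j g_i$ to commute and to span a distribution of constant rank. The converse in [1] gives a linear model on one leaf of this distribution, and a tighter sufficient condition is left there as future work.

The gap lies in the dynamics that the input cannot reach. It is most delicate when these dynamics have eigenvalues on the imaginary axis, which we call *critical modes*. Constant parameters, conserved quantities and sinusoidal exosystems all produce such modes.

### A. Contributions

- We strengthen the rank condition of [1]. Under a no-transit assumption, we add a necessary condition on the variational equation along the uncontrollable center manifold. Only a $C^1$ embedding is assumed (Theorem 1).
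- Under a Diophantine assumption, these conditions yield a $C^k$ embedding of an open neighborhood, for every finite $k$ (Theorem 2). Resonances, unstable modes and varying Jordan structure are allowed. Under both assumptions we obtain an equivalence (Corollary 1).
- We make the new condition explicit for commensurate critical frequencies (Corollary 2) and for analytic systems (Theorem 3). If the critical modes consist of one simple zero or one simple imaginary pair, the characterization needs no further assumption.
- We show that neither assumption can be removed (Example 4).

### B. Related work

Linearization of controllable systems by a change of state goes back to Krener [3], and immersion into linear systems to Claude, Fliess and Isidori [4]. Shang, Haseli, Cortés and Zheng [5] characterize discrete-time Koopman embeddings with linear state recovery. Their criterion is a cascade structure together with the existence of a suitable embedding of an autonomous subsystem. Heeg and Worthmann [6] obtain related restrictions in continuous time. Our Proposition 1 is a coordinate-free form of this cascade, and our main task is to decide whether the remaining embedding exists. For bilinear models, Katayama and Susuki [7] prove that the Lie algebra of the system must be finite-dimensional. Their sufficient condition also presupposes an autonomous embedding.

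For autonomous systems, the closest work is that of Kvalheim and Arathoon [8]. Their smooth criterion for basins of attraction takes a transverse linearizing map as a hypothesis [8, Theorem 4 and Remark 13]. In our local setting this map is constructed. The dimension-preserving theorems of Sternberg [9] and Takens [10] need nonresonance. The loss of regularity caused by resonances is studied in [11].

Our proofs use Bochner's averaging [12], Moser's iteration with smoothing [13], Carleman's truncation [14], and the removal of flat remainders as in [9], [10]. The idea that a rough conjugacy can control a KAM iteration is also known; see [15] for cocycles in compact groups. Our cocycles have nilpotent parts, whose spectrum we control by comparing exponentials with polynomials. The nilpotency condition and the convergence method in Theorem 3 are of the kind introduced by Bruno [16].

Section II sets up the problem and Section III proves the main results. Section IV derives the explicit tests. Examples and conclusions follow in Sections V and VI.

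**Notation.** We write $L_v\psi=D\psi\, v$ and $[v,w]=Dw\,v-Dv\,w$. For matrices, $\operatorname{ad}_QH=[Q,H]=QH-HQ$. The $C^s$ norm $\|\cdot\|_s$ on a ball is taken to be rotation invariant. The letter $C$ denotes constants.

## II. Preliminaries

Consider
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad f(0)=0, \tag{1}$$
where the vector fields are $C^\infty$ near $0\in\mathbb R^n$.

**Definition 1.** System (1) is *$C^k$ Koopman linearizable* if there are a $C^k$ embedding $\Phi$ of an open neighborhood of $0$ into some $\mathbb R^N$, a matrix $A$ and constant vectors $B_i$ such that $L_f\Phi=A\Phi$ and $L_{g_i}\Phi=B_i$.

Equivalently, $z=\Phi(x)$ obeys $\dot z=Az+Bu$. The case $k=2$ is the notion of [1] on an open set. Since $A\Phi(0)=0$, we may take $\Phi(0)=0$.

**Problem 1.** Decide from $f$ and the $g_i$ whether (1) is Koopman linearizable on a full neighborhood of $0$.

Let $\mathfrak g$ be the span, *with constant coefficients*, of the germs $\operatorname{ad}_f^jg_i$, $j\ge0$. Our first two conditions are:

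**(i)** No nonzero element of $\mathfrak g$ vanishes at $0$.

**(ii)** $[v,w]=0$ for all $v,w\in\mathfrak g$.

Condition (ii) is that of [1], while (i) is strictly stronger than constant rank (Example 1). The values of $\mathfrak g$ at $0$ form the controllable subspace of the Jacobian linearization. We denote its codimension by $q$. By the Cayley–Hamilton theorem, it is enough to check (i) and (ii) on the span of the fields with $j\le n$.

**Proposition 1 (Cascade form).** *If (i) and (ii) hold, there are smooth coordinates $(a,b)\in\mathbb R^{n-q}\times\mathbb R^q$ in which (1) reads*
$$\dot a=A_0a+h(b)+B_0u,\qquad \dot b=F(b). \tag{2}$$

*Proof.* A basis of $\mathfrak g$ consists of commuting fields that are independent at $0$. The flow-box theorem turns them into $\partial/\partial a_1,\dots,\partial/\partial a_{n-q}$. The fields $g_i$ and $\partial f/\partial a_j=-[f,\partial/\partial a_j]$ lie in $\mathfrak g$. They are therefore constant, with zero $b$-component. ∎

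Let $\phi_t$ be the flow of $F$. The eigenvalues of $J=DF(0)$ are the uncontrollable modes. Let $S$ be the semisimple part of $J$. Choose linear coordinates $b=(c,y)\in\mathbb R^p\times\mathbb R^{q-p}$ in which $S=\operatorname{diag}(\Omega,\Lambda)$ is normal, $\Omega$ is skew-symmetric, and $\Lambda$ has no eigenvalue on the imaginary axis. The eigenvalues $\mathrm i\omega_1,\dots,\mathrm i\omega_p$ of $\Omega$ are the critical modes. Fix a $C^2$ local center manifold $W$ of $F$.

**Assumption 1 (No transit).** If (i) and (ii) hold, then for every neighborhood $U$ of $0$ in $W$, each trajectory starting in $W$ close enough to $0$ stays in $U$ for all $t\ge0$ or for all $t\le0$.

Let $\Sigma$ be the additive group generated by the imaginary parts of the eigenvalues of $Df(0)$.

**Assumption 2 (Diophantine frequencies).** For each $\sigma\in\Sigma$ there are $\gamma,\tau>0$ such that, for all $\alpha\in\mathbb Z^p$, the number $|\langle\alpha,\omega\rangle-\sigma|$ is either zero or at least $\gamma(1+|\alpha|)^{-\tau}$.

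**Remark 1.** Assumption 1 holds if $0$ can be made Lyapunov stable by some choice of inputs, since the input does not act on $b$. It also holds if $p\le1$, or if $p=2$ and $\Omega\ne0$, because scalar flows and planar return maps are monotone.

Assumption 2 permits exact resonances. It holds if the $\omega_j$ are commensurate, since $\langle\alpha,\omega\rangle$ then ranges over a discrete group. By Liouville's inequality, it also holds whenever $Df(0)$ has algebraic entries.

Our third condition concerns individual solutions of the variational equation.

**(iii)** The origin is Lyapunov stable for $F|_W$, and there is an integer $d$ with the following property. For every $\eta>0$ and all $b\in W$ close enough to $0$, each solution of $\dot\xi=DF(\phi_t(b))\xi$ admits a vector polynomial $\pi$ of degree at most $d$ with
$$|\xi(t)-e^{tS}\pi(t)|\le\eta|\xi(t)|\qquad(t\ge0). \tag{3}$$

No continuity or linearity of $\pi$ in the initial data is required. The condition is invariant under $C^1$ changes of coordinates, and it holds trivially if $p=0$.

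We use the following known facts. In (b) and (c), functions are defined on closed balls of radius between $1/2$ and $1$.

**Proposition 2 (Standard facts).**

(a) *For each finite $s$, $F$ has $C^s$ local center-stable and center-unstable manifolds. They meet in a center manifold, and they contain every trajectory that stays close enough to $0$ for all real times* [17].

(b) *For $w\in C^s$ and each integer $T\ge s$, there is a polynomial $w_T$ of degree at most $T$ with $\|w-w_T\|_j\le CT^{j-s}\|w\|_s$ for $0\le j\le s$* [18]. *Every polynomial $v$ of degree at most $T$ satisfies $\|v\|_{j+1}\le CT^2\|v\|_j$* [19].

(c) *One has $\|w\|_j\le C\|w\|_0^{1-j/s}\|w\|_s^{j/s}$ and $\|vw\|_s\le C(\|v\|_0\|w\|_s+\|v\|_s\|w\|_0)$. If $\|v\|_1$ is bounded, then $\|w\circ v\|_s\le C(\|w\|_s+\|w\|_1\|v\|_s)$. If $\|w\|_0\le1/2$, then $\|(I+w)^{-1}\|_s\le C(1+\|w\|_s)$* [20, Appendix A].

For a vector-valued function $w(c)$, put $\partial w=Dw\,\Omega c$. Let $\Gamma$ be a diagonalizable operator on the space of values, whose eigenvalues have imaginary parts in $\Sigma$. Set
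$$\mathcal D=\partial-\Gamma,\qquad (U_tw)(c)=e^{-t\Gamma}w(e^{t\Omega}c).$$
We define the *mean* $\bar w$ on each eigenspace of $\Gamma$. If the eigenvalue lies on the imaginary axis, $\bar w$ is the time average of $U_tw$, which is a Haar average over a torus. Otherwise $\bar w=0$. We call $w$ *resonant* if $\mathcal Dw=0$, or equivalently $w=\bar w$.

**Proposition 3 (Homological equation).** *Under Assumption 2 there is an integer $\ell$, depending only on $\Omega$ and $\Gamma$, with the following properties. For $w\in C^s$ with $s>\ell$, the equations $\mathcal Dv=w-\bar w$ and $\bar v=0$ have a unique solution $v=\mathcal D^{-1}w\in C^{s-\ell}$. On polynomials of degree at most $T$, one has $\|\mathcal D^{-1}w\|_j\le CT^{\ell-1}\|w\|_j$ for every $j$. The mean and $\mathcal D^{-1}$ commute with taking Taylor polynomials at $0$.*

*Proof.* Work on one eigenspace of $\Gamma$. If the eigenvalue has positive or negative real part, take $v=-\int_0^{\pm\infty}U_tw\,dt$, which is bounded in each $C^j$ norm.

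Otherwise the $U_t$ are isometries. On polynomials of degree at most $T$, the operator $\mathcal D$ is then diagonalizable, with $O(T^p)$ eigenvalues. The nonzero ones have modulus at least $\gamma(1+T)^{-\tau}$. The spectral projections are time averages of isometries, so they have norm at most one. This gives the polynomial estimate for $\ell\ge p+\tau+1$. For general $w$, apply it to the differences $w_{2T}-w_T$ and sum over dyadic $T$, using Proposition 2(b).

Uniqueness holds because a resonant function equals its mean. The last claim follows from uniqueness, since Taylor truncation commutes with $U_t$. ∎

## III. Main results

**Theorem 1 (Necessity).** *If (1) is $C^1$ Koopman linearizable, then (i) and (ii) hold. Under Assumption 1, so does (iii).*

*Proof.* The identity $L_{[v,w]}=L_vL_w-L_wL_v$ holds on distributions, so it applies to $\Phi$. If $L_v\Phi$ is constant, then so is $L_{[f,v]}\Phi=-AL_v\Phi$. Hence $L_v\Phi$ is constant for every $v\in\mathfrak g$, and $L_{[v,w]}\Phi=0$ for $v,w\in\mathfrak g$. Injectivity of $D\Phi$ gives (i) and (ii).

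In the coordinates (2), it follows that $\Phi(a,b)=Ea+\Phi(0,b)$ with $AE=EA_0$. Passing to $\mathbb R^N/\operatorname{im}E$ gives a $C^1$ immersion $\Phi_1(b)$ and a matrix $A_1$ such that $\Phi_1\circ\phi_t=e^{tA_1}\Phi_1$ while trajectories remain in the domain. In particular, $D\Phi_1(0)J=A_1D\Phi_1(0)$.

Let $A_1=A_s+A_n$ be the Jordan decomposition. The range of $D\Phi_1(0)$ is $A_s$-invariant and has an $A_s$-invariant complement. Thus $D\Phi_1(0)$ has a left inverse $\Pi$ with $\Pi A_s=S\Pi$. The map $\Theta=\Pi\Phi_1$ satisfies $D\Theta(0)=I$ and
$$\Theta(\phi_t(b))=e^{tS}\,\Pi e^{tA_n}\Phi_1(b). \tag{4}$$

Its $c$-component $\Theta_c$ is a chart on $W$. For $b\in W$ near $0$, the function $e^{-t\Omega}\Theta_c(\phi_t(b))$ is a polynomial in $t$. By Assumption 1 it is bounded on a half-line, so it is constant. Hence $\Theta_c$ conjugates $\phi_t|_W$ to $e^{t\Omega}$, which proves stability.

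Differentiating (4) in $b$ gives $D\Theta(\phi_t(b))\xi(t)=e^{tS}\pi(t)$ with $\deg\pi<N$. By stability, $D\Theta(\phi_t(b))\to I$ uniformly in $t$ as $b\to0$ in $W$. This proves (3). ∎

For the converse, we first linearize the center dynamics, then reduce the variational equation, and finally construct the observables. The first two stages use the same iteration, which we describe once.

Fix $\theta\in(0,1]$ and $r\ge2$, and put $\epsilon_{j+1}=\epsilon_j^{1+\theta/2}$. At step $j$, write $\epsilon=\epsilon_j$ and $T=\lceil\epsilon^{-\kappa}\rceil$. The symbol $\lesssim$ hides a factor $CT^\beta$, where $\beta$ is independent of $s$ and $\kappa$, and $C$ is independent of $j$ and $\epsilon_0$. A step starts from an error $R$ with
$$\|R\|_0\le\epsilon,\qquad\|R\|_s\le\epsilon^{-1}. \tag{5}$$
If $s\ge3/\kappa$, then $\|R-R_T\|_0\le C\epsilon^2$, and $R_T$ satisfies (5) up to a constant. The step will produce a correction $H$ and a new error $R'$ with
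$$\|H\|_0\lesssim\epsilon,\qquad\|R'\|_0\lesssim\epsilon^{1+\theta},\qquad\|H\|_s+\|R'\|_s\lesssim\epsilon^{-1}. \tag{6}$$

Choose $\kappa$ so that the finitely many hidden factors are $O(\epsilon^{-\theta/4})$. Next choose $s\ge\max(3/\kappa,4r)$, and then take $\epsilon_0$ small. Then $R'$ satisfies (5) with $\epsilon_{j+1}$, and interpolation gives
$$\|H\|_r+\|R\|_r+\|R_T\|_r\le C\epsilon^{1/4}. \tag{7}$$
The sum of these bounds over all steps tends to zero with $\epsilon_0$.

**Proposition 4 (Center dynamics).** *Assume (iii) and Assumption 2. For every finite $r$, near $0$, the manifold $W$ is $C^r$ and $F|_W$ is $C^r$ conjugate to $\dot c=\Omega c$.*

*Proof.* Use $c$ as the coordinate on $W$, and put $\Psi_t=e^{-t\Omega}\phi_t|_W$ for $t\ge0$. These maps are uniformly bounded on a small ball.

*Step 1: a Lipschitz conjugacy.* Apply (3) to solutions tangent to $W$. On a small ball, for each $c$ and $v$ there is a polynomial $\pi$ of degree at most $d$ with
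$$|D\Psi_t(c)v-\pi(t)|\le\tfrac19|\pi(t)|.$$
Fix $v$. The coefficients of these polynomials are bounded uniformly in $c$, because their values on $[0,1]$ are.

Suppose they all have degree at most $j$, where $j\ge1$, and let $\mu(c)$ be the coefficient of $t^j$. The functions $V_t=t^{-j}D\Psi_tv$, $t=1,2,\dots$, are uniformly bounded and tend to zero as distributions. They therefore tend to zero weakly in $L^2$. By Mazur's lemma, suitable convex combinations of their tails tend to zero almost everywhere. On the other hand,
$$\limsup_{t\to\infty}|V_t(c)-\mu(c)|\le\tfrac19|\mu(c)|.$$
Hence $\mu=0$ almost everywhere. For $t\ge1$, the bound $|D\Psi_tv|\le Ct^{j-1}$ then holds almost everywhere, and everywhere by continuity. Thus $\mu\equiv0$.

By descending induction, all the polynomials are constant. Comparison with $t=0$ gives $\|D\Psi_t-I\|_0\le1/4$. By Arzelà–Ascoli, the averages $t^{-1}\int_0^t\Psi_{t'}\,dt'$ have a uniform limit point $\Psi$ as $t\to\infty$. It satisfies
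$$\Psi(0)=0,\qquad\operatorname{Lip}(\Psi-\mathrm{id})\le\tfrac14,\qquad\Psi\circ\phi_t=e^{t\Omega}\Psi.$$
Small trajectories in $W$ therefore stay small for all real times. By Proposition 2(a), $W$ coincides near $0$ with a center manifold of any prescribed finite smoothness.

*Step 2: smoothing.* Since $D\Psi_t(0)$ is bounded, the linear part of $F|_W$ is $\Omega$. After rescaling, the field is $\Omega c+R(c)$ on the unit ball, with $\|R\|_s\le\epsilon_0$. We run the iteration with $\theta=1$ and $\Gamma=\Omega$.

Subtracting a constant of size $O(\epsilon^2)$, arrange that $R_T(0)=0$. Put $X=\overline{R_T}$ and $H=\mathcal D^{-1}R_T$. Pull the field back by $\mathrm{id}+H$, and reduce the radius by $\|H\|_0$. The new error is
$$R'=(I+DH)^{-1}\big(R\circ(\mathrm{id}+H)-R_T+X\big).$$
Propositions 2 and 3 give $\|H\|_1\lesssim\epsilon$ and $\|H\|_{s+1}+\|R'\|_s\lesssim\epsilon^{-1}$. They also give
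$$\|R'-X\|_0\le C\big(\|R-R_T\|_0+\|R_T\|_1\|H\|_0+\|H\|_1\|X\|_0\big)\lesssim\epsilon^2.$$

It remains to bound $X$. Let $\Psi'$ be $\Psi$ composed with all the changes made so far, including this one. By (7), $\operatorname{Lip}(\Psi'-\mathrm{id})\le1/2$. Almost everywhere, $\mathcal D\Psi'+D\Psi'R'=0$. Taking means gives $\overline{D\Psi'R'}=0$ almost everywhere, that is,
$$X=-\overline{(D\Psi'-I)X}-\overline{D\Psi'(R'-X)}.$$
Hence $\|X\|_0\le3\|R'-X\|_0$ on the new ball, and (6) follows.

By (7), the radii stay above $1/2$ and the composed changes converge in $C^{r-1}$ to a diffeomorphism fixing $0$. The errors tend to zero, so the limit is a conjugacy. As $r$ is arbitrary, the proof is complete. ∎

**Proposition 5 (Reduced form).** *Assume (iii) and Assumption 2. For every finite $r$ there are $C^r$ coordinates in which $\dot b=F(b)$ reads*
$$\begin{gathered}\dot c=\Omega c+O(|y|),\qquad\dot y=(\Lambda+Q(c))y+O(|y|^2),\\ \partial Q=[\Lambda,Q],\qquad Q^q=0.\end{gathered} \tag{8}$$

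*Proof.* By Proposition 4, we may assume that $W=\{y=0\}$ and $F|_W=\Omega c$, with as many derivatives as needed. Put $M(c)=DF(c,0)$. A substitution $\xi=G(c)\xi'$ in the variational equation replaces $M$ by $G^{-1}(MG-\partial G)$.

*Step 1: separating growth rates.* Split $\mathbb R^q$ into blocks according to the real parts of the eigenvalues of $J$. After rescaling, $V=M-J$ is small in $C^s$. For block off-diagonal $H$, let $\Delta$ be the block diagonal part of $V+VH$. The substitution $G=I+H$ yields $J+\Delta$ provided that
$$\partial H-[J,H]=V+VH-\Delta-H\Delta.$$
On off-diagonal matrices, $\operatorname{ad}_J$ has no eigenvalue on the imaginary axis. The integrals in the proof of Proposition 3 therefore invert the left side boundedly on $C^s$. The contraction principle gives a small solution $H$.

We now treat one block at a time. Subtracting the real part of its eigenvalues, we may assume that $S$ is skew-symmetric on it.

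Let $\delta>0$ be the minimum, over complex $\nu$ with $|\nu|=1$, of the uniform distance on $[0,1]$ from $e^{\nu t}$ to the polynomials of degree at most $d$. Put $\eta=\delta/20$. If the original ball is small enough, (3) holds for the block with tolerance $\eta/2$. It then holds with tolerance $\eta$ after any substitution close enough to $I$. It extends to complex solutions by taking real and imaginary parts.

*Step 2: almost nilpotency.* Take $\Gamma=\operatorname{ad}_S$. Suppose the block is $S+Q+R$, where $Q$ is resonant, $\|Q\|_0$ is bounded by a fixed constant, and $\|R\|_0\le\epsilon$. We claim that
$$\|Q^q\|_0\le C\epsilon^{1/q}. \tag{9}$$

Fix $c$. Let $\mu$ be an eigenvalue of $Q(c)$ of largest modulus, with unit eigenvector $v$. The Cayley–Hamilton theorem gives $|Q(c)^q|\le C|\mu|$, so we may assume $\mu\neq0$.

Let $\xi$ be the solution with $\xi(0)=v$, and put $z=e^{-tS}\xi$. Since $Q$ is resonant, $\dot z=(Q(c)+\tilde R(t))z$ with $|\tilde R|\le\epsilon$. On $[0,1/|\mu|]$, Schur triangularization gives $|e^{tQ(c)}|\le C|\mu|^{1-q}$. Variation of constants on this interval yields
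$$\sup|z-e^{\mu t}v|\le C_1\epsilon|\mu|^{-q}\sup|z|.$$

Suppose that $C_1\epsilon|\mu|^{-q}\le\eta$. Then $\sup|z|\le2e$, and (3) places $e^{\mu t}v$ within $4e\eta<\delta$ of a polynomial of degree at most $d$. Taking the inner product with $v$ and rescaling time contradicts the definition of $\delta$. Thus $|\mu|^q\le C\epsilon$, which proves (9).

*Step 3: iteration.* Take $\theta=1/q$. Start with $Q=J-S$ and $R=\Delta$ on the block, and add $\|Q\|_s\le\epsilon^{-1}$ to (5). Put
$$X=\overline{R_T},\qquad H=\sum_{i=0}^{2q-2}\operatorname{ad}_Q^i\mathcal D^{-i-1}R_T.$$
Since $\mathcal D$ commutes with $\operatorname{ad}_Q$, the sum telescopes under $\mathcal D-\operatorname{ad}_Q$. The substitution $I+H$ therefore yields $S+(Q+X)+R'$, where
$$R'=(I+H)^{-1}\big(R-R_T+RH-HX+\operatorname{ad}_Q^{2q-1}\mathcal D^{1-2q}R_T\big).$$

Every term of $\operatorname{ad}_Q^{2q-1}$ contains the factor $Q^q$. Hence (9) and Propositions 2 and 3 give (6), as well as $\|Q+X\|_s\le C\epsilon^{-1}$. By (7), $Q$ stays bounded and the accumulated substitution stays close to $I$. Step 2 thus applies at every stage. Both sequences converge in $C^r$, and (9) shows that the limit of $Q$ is nilpotent.

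Reassembling the blocks, we obtain $G$ close to $I$ with $\partial G=MG-G(S+\tilde Q)$, where $\tilde Q$ is block diagonal, resonant and nilpotent. The lower left block of $M$ vanishes because $W$ is invariant. The $yy$-blocks therefore satisfy the same equation, and the substitution $y=G_{yy}(c)y'$ gives (8). ∎

**Proposition 6 (Flat remainders).** *Given $k\ge1$, there is an integer $K$, depending only on $k$ and the linear part of (2), with the following property. Let $F$ have the form (8) with $r>K+k$. Let $\varrho(b)=O(|y|^K)$ be a vector function of class $C^{K+k}$. Let $\mathcal A$ be a matrix of any size whose eigenvalues are eigenvalues of $Df(0)$. Then $L_Fv-\mathcal Av=\varrho$ has a $C^k$ solution near $0$ with $Dv(0)=0$.*

*Proof.* Take $C^r$ coordinates $(c,y_-,y_+)$, tangent to the original ones, in which the center-stable and center-unstable manifolds are $\{y_+=0\}$ and $\{y_-=0\}$. The set $\{y=0\}$ of (8) consists of bounded trajectories, so near $0$ it equals their intersection.

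Cut off the nonlinear part of $F$ outside a small ball. Both subspaces remain invariant, and $DF$ is uniformly close to $J$. By Grönwall's inequality there are $\beta_0,\beta_1>0$, depending only on $J$, such that for $t\ge0$,
$$|y_\mp(\pm t)|\le Ce^{-\beta_0t}|y_\mp(0)|,\qquad|D^j\phi_{\pm t}|\le Ce^{j\beta_1t}\quad(1\le j\le k).$$

Take $K=2K_0$, where $(K_0-k)\beta_0>k\beta_1+|Df(0)|$. By Taylor's formula, $\varrho$ is a sum of monomials of degree $K$ in $(y_-,y_+)$ with $C^k$ coefficients. We cut these coefficients off to have compact support. Each monomial has degree at least $K_0$ in $y_-$ or in $y_+$. Thus $\varrho=\varrho_-+\varrho_+$ near $0$, with $|D^j\varrho_\pm|\le C|y_\pm|^{K_0-k}$ for $j\le k$. Set
$$v=-\int_0^\infty e^{-t\mathcal A}\varrho_-\circ\phi_t\,dt+\int_{-\infty}^0e^{-t\mathcal A}\varrho_+\circ\phi_t\,dt.$$
Both integrals converge locally in $C^k$, since the Jordan blocks of $\mathcal A$ contribute only powers of $t$. Differentiation along the flow gives the equation. Finally, $D\varrho_\pm(0)=0$ gives $Dv(0)=0$. ∎

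**Theorem 2 (Sufficiency).** *Suppose that Assumption 2 and conditions (i), (ii) and (iii) hold. Then (1) is $C^k$ Koopman linearizable for every finite $k\ge1$. The dimension $N$ and the neighborhood may depend on $k$.*

*Proof.* Fix $K$ as in Proposition 6, and use the forms (2) and (8). The construction below loses a finite number of derivatives that does not depend on $r$, so we take $r$ large enough.

Let $\lambda$ be an eigenvalue of $Df(0)$, and let $\psi$ be a complex linear form in the corresponding generalized left eigenspace. For $j=0,\dots,K$, we construct an integer $\nu_j$ and a function $\psi_j$ such that:

- $\psi_j-\psi$ depends only on $b$ and is $O(|b|^2)$;
- $\varrho_j=(L_f-\lambda)^{\nu_j}\psi_j$ depends only on $b$, and is both $O(|b|^2)$ and $O(|y|^j)$.

By (2), $L_f$ preserves the class of sums of a linear form in $a$ and a function of $b$. We can therefore start with $\psi_0=\psi$ and $\nu_0=n$.

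Given $\psi_j$, let $w$ be the Taylor term of $\varrho_j$ of degree $j$ in $y$. It is a function of $c$ with values in the homogeneous polynomials of degree $j$. Modulo $O(|y|^{j+1})$, the operator $L_F-\lambda$ acts on such functions as $\mathcal D+\mathcal N$, where
$$\mathcal D=\partial+L_{\Lambda y}-\lambda,\qquad\mathcal N=L_{Q(c)y}.$$
By (8), these operators commute and $\mathcal N^{\nu'}=0$ for $\nu'=jq+1$.

Proposition 3 applies to $\mathcal D$ and gives $w=\bar w+\mathcal D^{\nu_j+\nu'}\mathcal D^{-\nu_j-\nu'}w$. Expand $\mathcal D^{\nu_j+\nu'}=((\mathcal D+\mathcal N)-\mathcal N)^{\nu_j+\nu'}$. Every nonzero term contains the factor $(\mathcal D+\mathcal N)^{\nu_j}$, so
$$w=\bar w+(\mathcal D+\mathcal N)^{\nu_j}v$$
for some $v$ of the same type as $w$. None of these operators lowers the order of vanishing at $b=0$, so $v=O(|b|^2)$.

Put $\psi_{j+1}=\psi_j-v$ and $\nu_{j+1}=\nu_j+\nu'$. The term of degree $j$ in $\varrho_{j+1}$ is
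$$(\mathcal D+\mathcal N)^{\nu'}\bar w=\mathcal N^{\nu'}\bar w=0.$$
This completes the induction.

Let $\Xi$ be the vector with entries $(L_f-\lambda)^i\psi_K$, $0\le i<\nu_K$. Then
$$L_f\Xi=\mathcal A\Xi+(0,\dots,0,\varrho_K)^\top,$$
where $\mathcal A$ is a Jordan block with eigenvalue $\lambda$. Subtracting the solution from Proposition 6 gives a $C^k$ map $\Xi'$ with $L_f\Xi'=\mathcal A\Xi'$. Its first entry has differential $\psi$ at $0$. Each entry is a linear form in $a$ plus a function of $b$, so $L_{g_i}\Xi'$ is constant.

Let $\psi$ run through a basis of generalized left eigenvectors, and stack the real and imaginary parts of the resulting maps. The stacked map satisfies the equations of Definition 1 and has injective differential at $0$. It is therefore an embedding near $0$. ∎

Theorems 1 and 2 combine as follows.

**Corollary 1 (Characterization).** *Under Assumptions 1 and 2, the following are equivalent:*

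(a) *System (1) is $C^1$ Koopman linearizable.*

(b) *System (1) is $C^k$ Koopman linearizable for every finite $k\ge1$.*

(c) *Conditions (i), (ii) and (iii) hold.*

Under these assumptions we simply say that (1) is *Koopman linearizable*.

## IV. Explicit tests for Koopman linearizability

For commensurate frequencies, condition (iii) can be decided over one period.

**Corollary 2 (Floquet test).** *Suppose that Assumption 1 holds and that $e^{t_0\Omega}=I$ for some $t_0>0$. Then (1) is Koopman linearizable if and only if (i) and (ii) hold and, for all $b\in W$ near $0$,*
$$\phi_{t_0}(b)=b,\qquad\det(\mu I-D\phi_{t_0}(b))\equiv\det(\mu I-e^{t_0J}). \tag{10}$$
*Both hypotheses hold automatically if the critical modes are absent, or consist of one simple zero or one simple imaginary pair.*

*Proof.* Remark 1 gives Assumption 2 and the last sentence.

($\Rightarrow$) The proof of Theorem 1 conjugates $\phi_t|_W$ to $e^{t\Omega}$, so $\phi_{t_0}(b)=b$. It also gives $D\Phi_1(b)D\phi_{t_0}(b)=e^{t_0A_1}D\Phi_1(b)$. The eigenvalues of $D\phi_{t_0}(b)$ thus lie in a fixed finite set, and continuity gives (10).

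($\Leftarrow$) Periodicity gives stability on $W$. Since the characteristic polynomial is constant, the spectral projections $\Pi_\mu(b)$ of $D\phi_{t_0}(b)$ are continuous in $b$. With $G=\sum_\mu\Pi_\mu(b)\Pi_\mu(0)$, the multiplicative Jordan decomposition reads
$$D\phi_{t_0}(b)=Ge^{t_0S}e^{t_0Q}G^{-1}.$$
Here $Q$ is nilpotent and commutes with $e^{t_0S}$. As $b\to0$, we have $G\to I$ and $Q\to J-S$. The matrix $Y(t)=D\phi_t(b)Ge^{-tQ}e^{-tS}$ is $t_0$-periodic, so it tends to $I$ uniformly in $t$. Since $\xi(t)=Y(t)e^{tS}e^{tQ}G^{-1}\xi(0)$, condition (iii) holds. Theorem 2 applies. ∎

For analytic systems, no trajectory needs to be computed. A real formal change of coordinates tangent to the identity brings $F$ to a Poincaré–Dulac normal form $Sb+Z(b)$, where $[Sb,Z]=0$ [16]. Each coefficient of $Z$ is obtained from finitely many Taylor coefficients of $F$. Fix any such normal form, and consider the condition:

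**(iv)** $Z(c,0)=0$, and the matrix of formal series $\hat Q(c)=D_yZ_y(c,0)$ is nilpotent.

**Theorem 3 (Analytic systems).** *Let $f$ and the $g_i$ be real analytic, and suppose that Assumptions 1 and 2 hold. Then (1) is Koopman linearizable if and only if (i), (ii) and (iv) hold.*

*Proof.* The coordinates of Proposition 1 are now analytic. The mean and $\mathcal D^{-1}$ act on formal series degree by degree.

($\Rightarrow$) Theorem 1 and Proposition 5 give (i), (ii) and the form (8) for every $r$. The identities below hold up to an order that tends to infinity with $r$.

The Taylor series of a center manifold is unique, and it is $y=0$ both in the normal form and in (8). The transition from the first coordinates to the second therefore has the form
$$(c,y)\mapsto\big(\psi(c)+O(|y|),\;G(c)y+O(|y|^2)\big).$$
Its linear part intertwines the semisimple parts of the Jacobians. Hence the invertible matrices $D\psi(0)$ and $G(0)$ commute with $\Omega$ and $\Lambda$, respectively, and are unchanged by taking means.

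On $y=0$ we have $\partial\psi-\Omega\psi+D\psi\,Z_c(c,0)=0$. Taking means gives $D\bar\psi\,Z_c(c,0)=0$. Thus $Z(c,0)=0$, and $\psi$ is resonant. The terms linear in $y$ then give
$$\partial G-[\Lambda,G]=(Q\circ\psi)G-G\hat Q.$$
Taking means gives $\bar G\hat Q=(Q\circ\psi)\bar G$, so $\hat Q^q=0$.

($\Leftarrow$) The proof of Theorem 2 uses (iii) only through (8). It suffices to obtain (8) in analytic coordinates.

Write $O_l$ for series in $c$ of order at least $l$. In complex coordinates diagonalizing $\Omega$, use the algebra norm $|w|_\rho=\sum|w_\alpha|\rho^{|\alpha|}$. The integer $l$ runs through the powers of two.

*Step 1: the center manifold.* By (iv), the normalizing map restricted to $y=0$ is a formal solution $P$ of $\partial P=F(P)$. Let $P_l$ be its part of degree at most $l$. Let $\iota$ be the inclusion of the $y$-space, and put $Y=[DP_l\;\;\iota]$, so that $Y(0)=I$. Write $P=P_l+Y\zeta$, where $\zeta=(\zeta_c,\zeta_y)=O_{l+1}$.

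Replacing $P$ by $P\circ(\mathrm{id}-\bar\zeta_c)$ preserves the equation and $P_l$, and it achieves $\bar\zeta_c=O_{2l+1}$. We make this replacement successively for all $l$.

The residual $E=F(P_l)-\partial P_l$ is $O_{l+1}$. Its derivative is
$$DE=DF(P_l)DP_l-\partial DP_l-DP_l\,\Omega=O_l.$$
Substitution in the equation for $P$ therefore gives
$$\partial\zeta=Y^{-1}E+(\Omega\zeta_c,0)+Y^{-1}DF(P_l)\,\iota\,\zeta_y+O_{2l+1}.$$

Suppose that $\rho$ and $|Y-I|_\rho$ are below a small fixed constant. Then $|E|_\rho\le C\rho$, and $Y^{-1}DF(P_l)$ is close to $J$. The $y$-block $J_y$ is hyperbolic, so $\partial-J_y$ has a bounded inverse. A Neumann series bounds $\zeta_y$, up to degree $2l$, by $C\rho$. Assumption 2 then bounds $\zeta_c$, up to the same degree, by $Cl^\tau\rho$. Thus
$$|D(P_{2l}-P_l)|_\rho\le Cl^{\tau+1}.$$

This increment is $O_l$, so at radius $\rho e^{-1/\sqrt l}$ its norm is at most $Cl^{\tau+1}e^{-\sqrt l}$. These bounds and the numbers $1/\sqrt l$ are both summable over dyadic $l$. Start at a large $l$, and then choose $\rho$ small. The smallness hypothesis persists at every step, and $P$ converges at a positive radius.

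*Step 2: the normal directions.* In the analytic coordinates $b=P(c)+\iota y$, we have $\dot c=\Omega c+O(|y|)$ and $\dot y=M(c)y+O(|y|^2)$. The normal form supplies a formal solution of
$$\partial G=MG-G(\Lambda+Q),\qquad G(0)=I,$$
with $Q$ resonant for $\Gamma=\operatorname{ad}_\Lambda$ and $Q^q=0$.

Let $G_l$ and $Q_l$ be the parts of degree less than $l$, and write $G=G_l(I+H)$. Replace $(G,Q)$ by $(GU,U^{-1}QU)$, where $U=I-\bar H$. This preserves the equation, $G_l$ and $Q_l$, and it achieves $\bar H=O_{2l}$. Again we do so successively for all $l$.

Put $R=G_l^{-1}(MG_l-\partial G_l)-\Lambda-Q_l$, which is $O_l$. Then
$$(\mathcal D-\operatorname{ad}_{Q_l})H=R-(Q-Q_l)+O_{2l}.$$
Take means, and use $Q_l^q=O_l$. Modulo $O_{2l}$, we obtain
$$Q-Q_l=\bar R,\qquad H=\sum_{i=0}^{2q-2}\operatorname{ad}_{Q_l}^i\mathcal D^{-i-1}R.$$

If $|G_l-I|_\rho$ and $|Q_l-Q(0)|_\rho$ are at most $1/2$, then $|R|_\rho\le Cl$. The increments $G_{2l}-G_l$ and $Q_{2l}-Q_l$ are then $O_l$, with norms bounded by a constant times a fixed power of $l$. Shrinking the radius as in Step 1 proves convergence. The substitution $y=G(c)y'$ gives (8). ∎

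## V. Examples

**Example 1 (The earlier conditions do not suffice).** The system $\dot a=(1+b)u$, $\dot b=-b$ satisfies both conditions of [1]. However, $[f,g]=-b\,\partial/\partial a$ is nonzero and vanishes at $0$. Condition (i) fails, so the system is not Koopman linearizable.

The system
$$\dot a=b+u,\qquad\dot b=b^2$$
satisfies (i) and (ii). Its drift is even linearizable, since $z=(1-e^{-a},\,be^{-a})$ obeys $\dot z_1=z_2$, $\dot z_2=0$ when $u=0$. Yet (10) fails, so the control system is not Koopman linearizable.

**Example 2 (A constant parameter).** Consider
$$\dot a=h(c,y)+u,\qquad\dot c=0,\qquad\dot y=M(c)y+O(|y|^2),$$
with smooth data, $h(0)=0$ and $M(0)$ hyperbolic. By Corollary 2, this system is Koopman linearizable exactly when the eigenvalues of $M(c)$ are constant near $0$. Neither $h$ nor the higher-order terms matter.

For $M(c)=\begin{bmatrix}-1&c\\0&-1\end{bmatrix}$ an embedding exists, and it must have $N>n$. Indeed, if $N=n$, the map $\Phi_1$ in Theorem 1 would be a diffeomorphism. All the matrices $DF(c,0)$ would then be similar, which is false.

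**Example 3 (A quasi-periodic exosystem).** Let $z\in\mathbb C^2$ and
$$\dot z_1=\mathrm iz_1,\quad\dot z_2=\mathrm i\sqrt2\,z_2,\quad\dot y=(-1+\chi(z))y+y^2,\quad\dot a=h(z,y)+u.$$
Here $\chi$ is a real polynomial in $z$ and its conjugate, $h$ is real analytic, and both vanish at $0$. The substitution $y=e^{\partial^{-1}\chi}y'$ replaces $\chi$ by its mean, and further normalization need only change terms of order $y^2$. By Theorem 3, the system is Koopman linearizable exactly when $\chi$ contains no monomial $|z_1|^{2j}|z_2|^{2l}$.

**Example 4 (Both assumptions are needed).** Let $\dot a=h(c)+u$ and $\dot c=Jc$, with $a$ scalar. A $C^1$ Koopman embedding has the form $\Phi=Ea+\Phi(0,c)$ with $E\ne0$ and $AE=0$. Its defining equations extend to all real $a$. Choose a row vector $v$ with $vE=1$ and $vA^N=0$, and put $\chi=v\Phi(0,\cdot)$. As long as $e^{tJ}c$ stays near $0$,
$$\int_0^th(e^{t'J}c)\,dt'+\chi(e^{tJ}c)\ \text{ is a polynomial in $t$ of degree less than $N$.} \tag{11}$$

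*Without Assumption 1.* Take $\dot c_1=c_2$, $\dot c_2=0$, so that Assumption 2 holds. For $h=0$ the system is linear, although (iii) fails.

For $h=e^{c_1}-1-c_1$, apply (11) to the trajectory $(\epsilon t,\epsilon)$. It shows that $\int_0^{c_1}h+\epsilon\chi(c_1,\epsilon)$ is a polynomial in $c_1$ of degree less than $N$. Letting $\epsilon\to0$ gives a contradiction. These two systems satisfy (i) and (ii) and share both $F$ and $Df(0)$, but only one is Koopman linearizable.

*Without Assumption 2.* Choose an irrational $\omega>0$ and increasing positive integers $k_j,l_j$ such that $\delta_j=|k_j-l_j\omega|\le e^{-l_j^2}$. Take $\dot z_1=\mathrm iz_1$ and $\dot z_2=-\mathrm i\omega z_2$, with the real analytic function
$$h=\operatorname{Re}\sum_j\delta_j^{1/2}z_1^{k_j}z_2^{l_j}.$$
Assumption 1 and conditions (i)–(iv) hold. Along the trajectory from $(\rho,\rho)$,
$$h=\sum_j\delta_j^{1/2}\rho^{k_j+l_j}\cos\delta_jt,$$
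which has mean zero. If an embedding existed, the polynomial in (11) would be $o(t)$ and hence constant. Thus $h$ would have a bounded primitive. Integration by parts would bound the time average of $h\cos\delta_jt$ by $C\delta_j$. This would give $\rho^{k_j+l_j}\le C\delta_j^{1/2}$, which is false for large $j$.

## VI. Discussion and conclusion

Under the no-transit and Diophantine assumptions, we have closed the gap between the necessary and the sufficient conditions of [1]. Once the bracket conditions hold, Koopman linearizability is decided by the uncontrollable center dynamics and the variational equation along it. Terms of higher order in the transverse variables impose no further condition, and neither does the coupling $h$.

The results are local and concern finite smoothness. We make no claim about $C^\infty$ embeddings or the minimal lifting dimension. Systems that violate one of the two assumptions are not classified here. Example 4 shows that any criterion for them must also involve the coupling $h$.
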